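# Truthful allocation of online advertisement space with unreliable estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahdian, Nazerzadeh and Saberi showed how to allocate search queries to budget-constrained advertisers using unreliable estimates of the traffic. They left open the design of a revenue-competitive incentive compatible mechanism. We address this problem for risk-neutral advertisers who have private additive values and private budgets, and who share the search engine's forecast. The forecast may be any distribution over query sequences. Queries are divisible, budgets are deposited in advance, and payments are made at the end of the day.

We give a mechanism in which truthful reporting maximizes expected utility under the forecast, whatever the others report. Nobody ever pays more than her budget or the value she received. The mechanism earns a constant fraction of the expected offline optimum when the forecast is right, and an $\Omega(1/\sqrt{\log N})$ fraction of the offline optimum on *every* sequence. Here $N$ bounds the numbers of advertisers, keywords and queries, the range of the values, and the inverse probability of the rarest forecast keyword. Both guarantees hold up to an additive loss of $O(\log N)$ maximum budgets per keyword. We show that the second guarantee is optimal up to a factor of $O(\sqrt{\log\log N})$.

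## 1 Introduction

A search engine sells each query as it arrives, to advertisers whose budgets must last the whole day. Mehta et al. [20] showed how to earn a $1-1/e$ fraction of the offline optimum when bids are small. Mahdian, Nazerzadeh and Saberi [18] added a forecast that is usually good and occasionally very wrong. They proposed to judge an algorithm by two numbers: its ratio $\gamma_a$ when the forecast is accurate, and its worst-case ratio $\gamma_w$.

Both results take the bids at face value. As noted in [18], a revenue-competitive incentive compatible mechanism was known only when each advertiser bids on a single keyword [19]. With several keywords, an advertiser may want to save her budget for a better keyword that has not arrived yet. Valuable spikes in the traffic make this worse, since even a small chance of a spike can keep her out of the market all day.

If truthfulness is required separately for every query sequence, a short argument limits the ratio to $O(1/K)$ for $K$ keywords (Proposition 1). We therefore require truthfulness *in expectation under the forecast*, which the advertisers share with the search engine. We still ask for revenue on every sequence, including those that the forecast considers impossible.

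For divisible queries, deposited budgets and end-of-day payments, we determine what is possible up to a doubly logarithmic factor. For every forecast, however correlated, one truthful mechanism achieves

$$\gamma_a=\Omega(1)\qquad\text{and}\qquad \gamma_w=\Omega\big(1/\sqrt{\log N}\big).$$

Here $N$ bounds the size parameters listed in Section 2, and the ratios apply once the optimum exceeds a constant times $K\log N$ maximum budgets. The mechanism needs no prior on the advertisers. Conversely, there are forecasts for which every truthful mechanism has $\gamma_w=O(\sqrt{\log\log N/\log N})$, whatever its $\gamma_a$.

The mechanism rests on three ideas. First, we do not limit what an advertiser buys along each sequence. We limit what she is *still expected to buy* at each moment, which removes the reason to save for rare spikes. Second, we offer each advertiser discounts in the scenarios that earlier advertisers served poorly, using multiplicative weights over scenarios. This makes failure very unlikely under the forecast. Third, when failure does occur we switch on a greedy algorithm that is not truthful. We cancel its effect on incentives exactly, using a small share of the first query of each keyword.

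**Related work.** The algorithmic tradeoff of [18] has been extended and improved by Spaeh and Ene [21], Choo, Jin and Shin [7], and Lindermayr, Megow and Paul [16]. Esfandiari, Korula and Mirrokni [11] model traffic spikes directly. In these works the advertisers are not strategic.

For online supply of a single good, Mahdian and Saberi [19] and Devanur and Hartline [8] give revenue-competitive auctions. Goel, Mirrokni and Paes Leme [14] give a Pareto-optimal auction with budgets. Babaioff, Blumrosen and Roth [2] study welfare without budgets, and note that expected VCG prices suffice there if truthfulness is only required in expectation over the supply. For heterogeneous online goods and unit-demand bidders, Devanur, Sivan and Syrgkanis [9] and Feldman et al. [12] prove impossibility results in the spirit of Proposition 1. For supply known in advance, budgeted auctions are treated in [1, 5] for one good and in [4, 17] for many.

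We borrow several tools. Prices are learned by random sampling [15, 5], and buyers are served one after another as in [4, 17]. Our spending limit is the Carleson condition of martingale theory, and the tail bounds we derive from it are of the classical John–Nirenberg type [13]. The weight update is the Prod rule of [6].

## 2 The query allocation problem with strategic advertisers

There are $n$ advertisers and $K$ keywords. A sequence $\sigma$ of at most $T$ divisible queries arrives online. Advertiser $i$ has a private value $v_{ij}\in[0,R]$ per query for keyword $j$, and a private budget $B_i\in[1,\bar B]$. The bounds $T$, $R$ and $\bar B$ are public. The unit of money is the smallest meaningful bid: in revenue guarantees we assume that each value is $0$ or at least $1$.

At the start of the day each advertiser reports her values and deposits her reported budget, so she cannot overstate it. A *mechanism* divides each query irrevocably on arrival. At the end of the day it charges payments that satisfy, on every sequence,

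$$0\le p_i\le\min(B_i,V_i), \tag{1}$$

where $V_i$ is the total value of what $i$ received. Both $B_i$ and $V_i$ are computed from her report. Her utility is her true value minus $p_i$.

If keyword $j$ occurs $n_j$ times in $\sigma$, the benchmark is the linear program of [18]:

$$\mathrm{OPT}(\sigma)=\max\Big\{\sum_{i,j}v_{ij}x_{ij}\ :\ \sum_i x_{ij}\le n_j\ \ \forall j,\quad \sum_j v_{ij}x_{ij}\le B_i\ \ \forall i,\quad x\ge0\Big\}.$$

We write $\mathrm{Rev}(\sigma)$ for the revenue under truthful reports, averaged over the mechanism's coins. The following proposition, proved in Appendix B, shows why incentives cannot be independent of beliefs about the traffic.

**Proposition 1** *Let $R=2$. Suppose that truthful reporting is a dominant strategy for every fixed sequence, in expectation over the coins. Then there are a sequence $\sigma$ and a distribution over markets with $\mathbb E\,\mathrm{Rev}(\sigma)\le\frac2K\,\mathbb E\,\mathrm{OPT}(\sigma)$. This holds in markets with $Km$ advertisers and $\mathbb E\,\mathrm{OPT}(\sigma)\ge Km\bar B/2$, for any integers $m\ge4$ and $\bar B\ge1$.*

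**Unreliable estimates.** A *forecast* is a public distribution $D$ over sequences. It may be a single sequence, estimated frequencies in random order, or a model with rare and correlated spikes. A mechanism is *truthful under $D$* if, whatever the others report, truthful reporting maximizes an advertiser's expected utility when $\sigma\sim D$. The actual sequence need not be drawn from $D$, or even lie in its support.

Let $q_j$ be the probability under $D$ that keyword $j$ occurs. Let $N\ge4$ be an upper bound on $n$, $K$, $T$, $R$, and on $1/q_j$ for every $j$ with $q_j>0$. Logarithms are to base 2, and we put $\Delta=K\bar B\log N$.

**Theorem 2** *For every forecast $D$ there is a mechanism that is truthful under $D$, for every outcome of its coins, and satisfies*

$$\mathbb E_{\sigma\sim D}\,\mathrm{Rev}(\sigma)\ \ge\ \frac{\mathbb E_{\sigma\sim D}\,\mathrm{OPT}(\sigma)-O(\Delta)}{192}$$

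*and, for every sequence $\sigma$,*

$$\mathrm{Rev}(\sigma)\ \ge\ \frac{\mathrm{OPT}(\sigma)-O(\Delta)}{O(\sqrt{\log N})}.$$

*The hidden constants are absolute.*

**Theorem 3** *For infinitely many $N$ there are parameters $n,T,R\le N$, $K\le\log N$ and $\bar B$, and a forecast $D$ consisting of one sequence, with the following property. For every mechanism that is truthful under $D$, there are a market and a sequence $\sigma$ with $\mathrm{OPT}(\sigma)\ge N^{2/7}\bar B$ and*

$$\mathrm{Rev}(\sigma)\le O\Big(\sqrt{\tfrac{\log\log N}{\log N}}\Big)\cdot\mathrm{OPT}(\sigma).$$

In Theorem 3 the optimum is far larger than $\Delta$, so the additive term does not explain the loss.

**Example** Posting prices and letting each advertiser buy within her budget can fail even when the forecast is right. Suppose 100 queries for keyword 1 arrive, followed with probability $1/100$ by 100 queries for keyword 2. Both are priced at 1. An advertiser with budget 100 values them at 2 and 1000. She saves her whole budget for keyword 2 and pays 1 in expectation, although she could always have spent 100 at a profit.

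## 3 The Mechanism

Each advertiser is placed independently, with equal probabilities, in the *sample* $\mathcal S$ or among the *buyers* $\mathcal M$. Another fair coin selects one of two branches, called *trusting* and *cautious*. Both use the same prices and the same basic market.

**Prices.** The *greedy algorithm* on a set $A$ of advertisers rounds values down to one of $0,1,2,4,\dots$ and treats each query as flowing in during one unit of time. At each instant it serves the member of $A$ with the largest positive rounded value whose budget is not exhausted, breaking ties by index. It charges her at that rate. Let $g_A(t)$ be this rate, or $0$ if nobody is served.

If the greedy algorithm receives only a fraction $f$ of each query and charges $Z$ in total, then

$$\text{the optimum restricted to }A\text{ is at most }(1+2/f)Z. \tag{2}$$

Indeed, exhausted advertisers contribute at most their budgets, which sum to at most $Z$. The others contribute at most $2\int g_A=2Z/f$.

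We simulate the greedy algorithm on the sample, with $f=1$, and set the *list price* at time $t$ to $g_{\mathcal S}(t)/4$. We cut the queries at the instants when a sampled advertiser is exhausted. This divides any sequence into at most $T+n\le2N$ *pieces*, each with a single list price.

The *worth* $m_u$ of a piece $u$ is its size times its list price. The *return* $r_{iu}$ is the value of $i$ for its keyword divided by its list price, or $0$ if the price is $0$. We measure quantities by worth, so a part of $u$ of worth $s$ has value $r_{iu}s$ to $i$.

The next lemma says that if the optimum is large, then either much has been sold or the buyers want much of what is left. It is proved in Appendix A.

**Lemma 4** *For every sequence $\sigma$ there is a function $X\ge0$ of the partition, with $\mathbb EX\le\frac12\mathrm{OPT}(\sigma)+O(\Delta)$, such that the following holds. For every initial segment $z$ of the pieces of $\sigma$ and all numbers $b_u\in[0,m_u]$,*

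$$\mathrm{OPT}(z)\le X+24\sum_{u\in z}b_u+24\sum_{i\in\mathcal M}\min\Big(\frac{B_i}4,\ \sum_{u\in z:\ r_{iu}\ge4}(m_u-b_u)\Big).$$

Now fix the partition. Unless stated otherwise, expectations are over $\sigma\sim D$.

A *node* is a nonempty initial segment of the pieces of a sequence in the support of $D$. A node inherits the worth and returns of its last piece. We write $u\preceq w$ if $u$ is a prefix of $w$, possibly equal to it, and $D(u)>0$ for the probability that $\sigma$ passes through $u$. The *earliest* nodes with a given property are the minimal ones under $\preceq$. They form an antichain, so a sequence passes through at most one of them. For a vector $s$ indexed by nodes, put $s[z]=\sum_{u\preceq z}s_u$.

**The market.** A *market* for one buyer is given by stocks $a_u\ge0$, returns $r_u\ge0$ and a limit $C>0$. A *plan* is a vector $s$ with $0\le s_u\le a_u$ and

$$\sum_{w\succeq u}D(w)s_w\le C\,D(u)\qquad\text{for every node }u. \tag{3}$$

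That is, the expected remaining spending never exceeds $C$. A node is *tight* if (3) holds with equality. Let $S=s[\sigma]$ and $V=\sum_{u\preceq\sigma}r_us_u$. The *fee* of the plan is the number

$$P=\mathbb E\big[S+(S-2C)^+\big].$$

The market selects a plan maximizing $\mathbb EV-P$, which is a linear program. It delivers $s_u$ if node $u$ is reached.

Any nonnegative vector satisfying (3) obeys, for all $\theta\ge0$,

$$\mathbb E(S-\theta)^+\le C\Pr[S>\theta],\qquad\text{and hence}\qquad \mathbb E\min(C,S)\ge\tfrac12\mathbb ES. \tag{4}$$

For the first inequality, sum (3) over the earliest nodes with $s[u]>\theta$. For the second, take $\theta=C$ and use $C\Pr[S>C]\le\mathbb E\min(C,S)$.

**Lemma 5** *The selected plan has the following properties.*

1. *If $s_u>0$ then $r_u\ge1$. Moreover, $\mathbb ES\le P\le\mathbb E\min(4C,V)$.*
2. *If $s_u<a_u$ and $r_u>2$, there is a tight node $\rho\preceq u$ with $a_\rho>0$ such that $r_w\ge r_u-1$ whenever $w\succeq\rho$ and $s_w>0$.*
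3. *$\mathbb ES\ge\mathbb E\min\big(C,\ \sum_{u\preceq\sigma:\ r_u>2}a_u\big)$.*
4. *A buyer who pays the fee in expectation cannot gain by misreporting the returns or by lowering $C$.*

**Proof:** (1) If $s_u>0$, lowering it is feasible. Optimality gives $r_u\ge r'_u:=1+\Pr[S>2C\mid u]$. Let $V'=\sum_{u\preceq\sigma}r'_us_u$, so that $V'\le\min(V,2S)$. Then

$$\mathbb EV'=\mathbb ES+\mathbb E\big[S\,\mathbf 1_{S>2C}\big]=P+2C\Pr[S>2C].$$

By (4), $\mathbb E(V'-4C)^+\le2\,\mathbb E(S-2C)^+\le2C\Pr[S>2C]$. Subtracting gives $\mathbb E\min(4C,V')\ge P$.

(2) An extra unit of expected spending raises the fee by between 1 and 2. So some node $\rho\preceq u$ is tight, since otherwise raising $s_u$ would improve the plan. Take the last such node.

If $\rho=u$, then $a_\rho>s_\rho\ge0$. Otherwise the child of $\rho$ toward $u$ is not tight, and summing (3) over the children of $\rho$ gives strictly less than $C\,D(\rho)$. Hence $a_\rho\ge s_\rho>0$.

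Suppose $w\succeq\rho$ has $s_w>0$ and $r_w<r_u-1$. Raise $s_u$ by $\eta/D(u)$ and lower $s_w$ by $\eta/D(w)$, for a small $\eta>0$. The constraints at $\rho$ and its ancestors are unchanged, and the other constraints containing $s_u$ are not tight. The objective grows by at least $\eta(r_u-2)-\eta(r_w-1)>0$, a contradiction.

(3) The expected spending from the earliest tight nodes onward is $C$ times the probability of meeting a tight node. On sequences that meet none, part 2 shows that all stock with return above 2 is bought.

(4) A plan for a limit $C'\le C$ is also a plan for $C$, and its fee under $C$ is no larger. □

**The trusting branch.** Buyers are processed in order of index, before the day begins. Buyer $i$ gets one market, with returns $r_{iu}$ and limit $B_i/4$. Its stock at $u$ is the part of $m_u$ left by earlier buyers. She pays $\kappa_i\min(B_i,V_i)$, where the constant $\kappa_i\in[0,1]$ makes her expected payment equal to the fee. Such a constant exists by Lemma 5(1). Sampled advertisers receive and pay nothing.

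**The cautious branch.** This branch is shown in Figure 1. Its parameters are

$$\alpha=\sqrt{12\log N},\qquad \beta_i=\frac{B_i}{16\alpha},\qquad \bar\beta=\frac{\bar B}{16\alpha},\qquad \varepsilon=N^{-5}.$$

Half of each piece is set aside for markets, a quarter for the backup, and a quarter for compensation. In the figure, $H_i$ measures how much of the offer to buyer $i$ she values highly, and $G_i$ measures how much highly valued stock she takes at a discount.

---

**Markets** (before the day begins). Every node $z$ starts *live*, with weight $\omega(z)=1$. For each buyer $i$ in order of index:

1. Put $\ell(u)=\frac{N}{D(u)}\sum_{\text{live }z\succeq u}D(z)\omega(z)$. Node $u$ has *level* $k\ge0$ if $2^k\le\ell(u)<2^{k+1}$. It has no level if $\ell(u)<1$.
2. Let $a_{iu}$ be half of what earlier buyers have left of $m_u/2$. Run a *full-price market* with stocks $a_{iu}$, returns $r_{iu}$ and limit $\beta_i$.
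3. For each level $k$, run a *discount market* in which a unit of spending buys worth $\alpha$. Its stock is $a_{iu}/\alpha$ at nodes of level $k$ and $0$ elsewhere. Its returns are $\alpha r_{iu}$ and its limit is $\beta_i/\alpha$.
4. Let $Q_i(z)$ be the worth that $i$ buys in all her markets at nodes $u\preceq z$. Let $Y_i(z)$ be the part bought in discount markets at nodes with $r_{iu}\ge3$. Put
$$G_i(z)=\min\big(\beta_i,Y_i(z)\big),\qquad H_i(z)=\min\Big(\beta_i,\sum_{u\preceq z:\ r_{iu}\ge4}a_{iu}\Big).$$
5. Multiply the weight of each live node $z$ by $1+\big(H_i(z)-4G_i(z)\big)/(8\bar\beta)$. If the weight now exceeds $N^9$, *retire* $z$: it is no longer live, and its weight is frozen.

**Backup.** A node $z$ is *bad* if it is retired or if $Q_i(z)>3\alpha B_i$ for some $i$. The *alarm* sounds at the first piece that makes the current prefix a bad node, or not a node at all. From that piece on, run the greedy algorithm on all advertisers, with fresh budgets, on a quarter of the supply. Record its charge to $i$ as $Z_i$. The market plans continue to be delivered as long as the prefix is a node.

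**Compensation.** Let $e_{ij}$ be the expected quantity of keyword $j$ that the backup gives to $i$. If $q_j>0$, give each advertiser $i$ a share $(\varepsilon v_{ij}-e_{ij})/q_j$ of the first query for $j$.

**Payments.** Let $P_i$ be the sum of the fees of $i$'s markets and the *compensation fee* $\frac\varepsilon2\sum_{j:q_j>0}v_{ij}^2$. Let $z^*$ be the prefix before the alarm, or all of $\sigma$ if there is no alarm. Put

$$F_i=\frac13\Big(G_i(z^*)+\frac{Q_i(z^*)}{3\alpha}+Z_i\Big).$$

Charge $p_i=F_i+\kappa_i\big(\min(B_i,V_i)-F_i\big)$, where the constant $\kappa_i\in[0,1]$ makes $\mathbb Ep_i=P_i$.

*Figure 1: The cautious branch. The quantities $G_i$, $H_i$, $Q_i$ are zero for sampled advertisers and on the empty prefix.*

---

## 4 Competitive ratio when the estimates are inaccurate

In this section we analyze the cautious branch. Lemmas 6 and 7 hold for arbitrary reports.

Live weights are at most $N^9$ and sequences have at most $2N$ pieces, so $\ell\le2N^{11}$. There are therefore at most $2+11\log N\le\alpha^2$ levels. For a fixed buyer we drop the index $i$, and write $s^k_u$ for the *worth* she buys at $u$ in discount market $k$. Each $s^k$ satisfies (3) with limit $\beta$.

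**Lemma 6** *The retired nodes satisfy $\sum_zD(z)\le3N^{-8}$. Every node $z$ that is never retired satisfies*

$$\sum_iH_i(z)\le8\sum_iG_i(z)+72\bar\beta\log N. \tag{5}$$

**Proof:** Fix a buyer. Let $\nu(z)=D(z)\omega(z)$ if $z$ is live when her turn begins, and $\nu(z)=0$ otherwise. Thus $\sum_{z\succeq u}\nu(z)=D(u)\ell(u)/N$. We claim that

$$\sum_z\nu(z)H(z)\le4\sum_z\nu(z)G(z)+\frac\beta N. \tag{6}$$

Call a node $\rho$ *full* if it has a level $k$, is tight in discount market $k$, and every $w\succeq\rho$ with $s^k_w>0$ has $r_w\ge3$. We split the nodes $z$ into three groups.

*Nodes at or after a full node.* Let $\rho$ be an earliest full node, of level $k$. Let $s'$ be the restriction of $s^k$ to the nodes $w\succeq\rho$. It satisfies (3), and $\mathbb Es'[\sigma]=\beta D(\rho)$. Define $g\ge0$ by $g[z]=\min(\beta,s'[z])$. Then $g$ is supported on level $k$ and $G(z)\ge g[z]$. By (4),

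$$N\sum_{z\succeq\rho}\nu(z)G(z)\ \ge\ \sum_wD(w)\ell(w)g_w\ \ge\ 2^k\,\mathbb E\min(\beta,s'[\sigma])\ \ge\ 2^{k-1}\beta D(\rho)\ \ge\ \frac\beta4D(\rho)\ell(\rho).$$

Since $H\le\beta$, this gives $\sum_{z\succeq\rho}\nu H\le4\sum_{z\succeq\rho}\nu G$.

*Other nodes at or after a node with no level.* Summing $D(u)\ell(u)/N$ over the earliest nodes with no level shows that this group has $\nu$-mass at most $1/N$.

*The remaining nodes.* Let $u\preceq z$ have $r_u\ge4$. If its discount stock were not bought out, Lemma 5(2) would give a tight node $\rho\preceq u$ with positive stock in the same market, hence of the same level. All purchases in that market from $\rho$ onward would have $r_w\ge4-1/\alpha\ge3$, so $\rho$ would be full. The stock is therefore bought out, and $G(z)\ge H(z)$.

This proves (6). The sum $\sum_zD(z)\omega(z)$ over all nodes starts at no more than $2N$. By (6), each buyer raises it by at most $1/N$, so it ends below $3N$. Retired nodes have weight above $N^9$, which gives the first statement.

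For the second, put $x=H_i(z)/(8\bar\beta)\le1$ and $y=G_i(z)/(2\bar\beta)\le\frac12$. The update factor is $1+x-y\ge(1+x)(1-y)\ge2^{x-2y}$. The product of these factors over all buyers is at most $N^9$. Taking logarithms gives (5). □

**Lemma 7** *Under $D$, the alarm sounds with probability at most $N^{-7}$.*

**Proof:** We start with a tail bound. Let $\mu\ge0$ be a measure on nodes such that $\mu(A)\le\mu(u)$ for every antichain $A$ of nodes at or after $u$. Suppose $s\ge0$ satisfies (3) with $\mu$ in place of $D$. For an integer $t\ge0$, let $U_t$ be the set of earliest nodes with $s[u]>2Ct$.

Each $w\in U_{t+1}$ lies at or after a unique $u\in U_t$, and the sum of $s$ from $u$ to $w$ inclusive exceeds $2C$. Therefore, for $u\in U_t$,

$$C\mu(u)\ \ge\ \sum_{x\succeq u}\mu(x)s_x\ \ge\ \sum_{w\in U_{t+1},\,w\succeq u}\mu(w)\sum_{u\preceq x\preceq w}s_x\ \ge\ 2C\sum_{w\in U_{t+1},\,w\succeq u}\mu(w).$$

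It follows that $\mu(U_t)\le2^{-t}\mu(U_0)$.

Fix a buyer. Taking $\mu=D$ shows that her full-price purchases exceed $2\beta t$ with probability at most $2^{-t}$.

For her discount purchases $s=\sum_ks^k$, take $\mu(u)=D(u)\sqrt{\ell(u)}$. Both $D$ and $D\ell$ have the antichain property, so $\mu$ has it by Cauchy–Schwarz. The earliest level-$k$ nodes at or after $u$ have total probability at most $D(u)\min(1,2^{-k}\ell(u))$. Applying (3) to $s^k$ at these nodes and summing two geometric series gives

$$\sum_{w\succeq u}\mu(w)s_w\ \le\ \beta D(u)\sum_k2^{(k+1)/2}\min\big(1,2^{-k}\ell(u)\big)\ \le\ \frac{2\sqrt2}{1-2^{-1/2}}\,\beta\mu(u)\ \le\ 10\beta\mu(u).$$

Every antichain has $\mu$-mass at most $\sqrt{2N^{11}}\le N^6$. A node of $U_t$ has $s_u>0$, so it has a level and $D(u)\le\mu(u)$. Hence the discount purchases exceed $20\beta t$ with probability at most $N^62^{-t}$.

Take $t=\lceil16\log N\rceil\le\frac32\alpha^2$. Then $22\beta_it\le3\alpha B_i$, so $\Pr[Q_i(\sigma)>3\alpha B_i]\le2N^{-10}$. By Lemma 6 and a union bound, $\sigma$ meets a bad node with probability at most $3N^{-8}+2N^{-9}\le N^{-7}$. □

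**Lemma 8** *The cautious branch is well defined, satisfies (1), and is truthful under $D$ for every partition. It charges $p_i\ge F_i$ on every sequence.*

**Proof:** *Compensation is feasible.* If $v_{ij}<1$ then $e_{ij}=0$. Otherwise Lemma 7 gives $e_{ij}\le TN^{-7}\le\varepsilon/2$. In both cases

$$e_{ij}\le\varepsilon v_{ij}/2. \tag{7}$$

Each compensation share therefore lies in $[0,N^{-3}]$, and the shares of one query sum to less than $1/4$.

*The fees can be collected.* The compensation has value at most $KRN^{-3}\le B_i/4$ to $i$ on every sequence. By (7), its expected value is at least the compensation fee. Apply Lemma 5(1) to each market of $i$. The caps $4C$ of these markets sum to at most $4\beta_i+\alpha^2\cdot4\beta_i/\alpha\le B_i/2$. Adding up,

$$P_i\le\mathbb E\min(B_i,V_i).$$

*Each of the three terms in the parenthesis defining $F_i$ is at most $\min(B_i,V_i)$.* For $G_i$ and $Z_i$ this follows from their definitions. The term $Q_i(z^*)/(3\alpha)$ is at most $B_i$ because $z^*$ is not bad. It is at most $V_i$ because, by Lemma 5(1), every purchase has $r_{iu}\ge1/\alpha$.

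*Each of these terms has expectation at most $P_i$.* We have

$$G_i(z^*)\le\min\Big(\beta_i,\sum_{u\preceq\sigma:\ r_{iu}>2}a_{iu}\Big),$$

so Lemma 5(3) bounds $\mathbb EG_i(z^*)$ by the fee of the full-price market. Next, $Q_i(z^*)/\alpha$ is at most the total spending in the markets of $i$, whose expectation is at most their fees. Finally, $\mathbb EZ_i\le\sum_jv_{ij}e_{ij}$, which is at most the compensation fee by (7).

Thus $F_i\le\min(B_i,V_i)$ on every sequence, and $\mathbb EF_i\le P_i\le\mathbb E\min(B_i,V_i)$. So $\kappa_i$ exists, and $F_i\le p_i\le\min(B_i,V_i)$.

*Truthfulness.* Suppose that $i$ has true values $v_{ij}$ and reports $v'_{ij}$. Her report may affect the alarm. Nevertheless, the backup and the compensation together give her exactly $\varepsilon v'_{ij}$ of keyword $j$ in expectation when $q_j>0$. Her expected utility is therefore

$$\varepsilon\sum_{j:q_j>0}\Big(v_{ij}v'_{ij}-\tfrac12(v'_{ij})^2\Big)$$

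plus, if she is a buyer, the true expected value minus the fee in each of her markets.

The displayed term is maximized by $v'=v$. The nodes, prices, levels and stocks of her markets depend only on the sample and on earlier buyers. Understating her budget only lowers the limits. By Lemma 5(4), truthful reporting maximizes every market term as well. □

We can now bound the revenue on an arbitrary sequence.

**Theorem 9** *For every sequence $\sigma$, the cautious branch has $\mathrm{Rev}(\sigma)\ge\big(\mathrm{OPT}(\sigma)-O(\Delta)\big)/(4608\,\alpha)$.*

**Proof:** Let $b_u\le m_u$ be twice the worth sold at $u$ in all markets. Every buyer has $a_{iu}\ge(m_u-b_u)/4$, and $B_i/4=4\alpha\beta_i$. For $z=z^*$, the minimum in Lemma 4 is therefore at most $4\alpha H_i(z^*)$. Since $z^*$ is not retired, Lemma 4 and (5) give

$$\mathrm{OPT}(z^*)\le X+48\sum_iQ_i(z^*)+768\,\alpha\sum_iG_i(z^*)+432\,\bar B\log N.$$

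By (2) with $f=1/4$, the optimum of the rest of $\sigma$ is at most $9\sum_iZ_i$. The optimum of $\sigma$ is at most the sum of the optima of its two parts, so

$$\mathrm{OPT}(\sigma)\le X+2304\,\alpha\sum_iF_i+O(\Delta).$$

Use $p_i\ge F_i$ and average over the partition. □

**Nearly Tight Example (proof of Theorem 3):** Fix an integer $h\ge2$ and let $K=h^2$. Every advertiser has budget $\bar B=2h^{3K}$. We measure money in budgets, and quantities in *units* of $h^{2K}$ queries. The forecast is one sequence of $K$ consecutive blocks. Block $k$ consists of $n_k=h^{2K+2k}$ units of keyword $k$.

Let $\mathbf e_k$ be the $k$-th unit vector. Define vectors of values per unit by

$$\theta^k_j=\begin{cases}h^{j-k}&j\ge k,\\ h^{j-k}/2&j<k\end{cases}\quad(1\le k\le K+1),$$

$$\eta^k=\theta^k-\tfrac12\mathbf e_k,\qquad \zeta^k=\theta^k/h\qquad(1\le k\le K).$$

Note that $\theta^{k+1}=\eta^k/h$. In the original units, all values per query lie between $1$ and $R=2h^{2K}$, so they are small compared with the budget.

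There are $n=(1+h)\sum_kn_k$ advertisers. Each independently has type $\eta^k$ with probability $n_k/n$, and type $\zeta^k$ with probability $hn_k/n$. We can take $N=h^{7K}$. Then $K\le\log N$ and $1/h=O(\sqrt{\log\log N/\log N})$.

Let $x(v)$ and $p(v)\in[0,1]$ be the expected allocation and payment, on the forecast sequence, of a uniformly random advertiser who reports $v$ while the others report their types. Put $U(v)=v\cdot x(v)-p(v)$. Truthfulness implies $U(v')\ge v'\cdot x(v)-p(v)$ for all $v$ and $v'$. Four instances of this inequality are

$$\begin{aligned}
U(\theta^k)&\ge U(\eta^k)+\tfrac12x_k(\eta^k),\\
U(\eta^k)&\ge hU(\theta^{k+1})+(h-1)\,p(\theta^{k+1}),\\
hU(\theta^{k+1})&\ge hU(\zeta^k)-\tfrac12x_k(\zeta^k),\\
hU(\zeta^k)&\ge U(\theta^k)-(h-1)\,p(\theta^k).
\end{aligned}$$

Adding them gives

$$x_k(\eta^k)-x_k(\zeta^k)\le2(h-1)\big(p(\theta^k)-p(\theta^{k+1})\big).$$

In expectation there are $hn_k$ advertisers of type $\zeta^k$, and there are only $n_k$ units of keyword $k$. Hence $x_k(\zeta^k)\le1/h$. Summing over $k$, the payments telescope and $\sum_kx_k(\eta^k)\le2h+K/h=3h$. Fix $k$ with $x_k(\eta^k)\le3/h$.

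Let the actual sequence $\sigma$ stop after block $k$. The mechanism is online, so it allocates these blocks as it would on the forecast sequence. By (1), its expected revenue is at most the sum of three terms.

- The budgets of the types $\eta^l$ and $\zeta^l$ with $l<k$ total $(1+h)\sum_{l<k}n_l\le2n_k/h$ in expectation.
- Type $\eta^k$ obtains expected value at most $\frac12n_k\cdot\frac3h$ from keyword $k$.
- Every other value of a type with index $l\ge k$ for a keyword $j\le k$ is at most $1/h$. These contribute at most $\frac1h\sum_{j\le k}n_j\le2n_k/h$.

The expected revenue is thus at most $6n_k/h$.

By Chebyshev's inequality, with probability at least $1/2$ there are at least $n_k/2$ advertisers of type $\eta^k$. In that case $\mathrm{OPT}(\sigma)\ge n_k/4\ge N^{2/7}$ budgets. Some such market has revenue at most $12n_k/h\le\frac{48}h\mathrm{OPT}(\sigma)$. □

## 5 Competitive ratio when the estimates are accurate

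We turn to the trusting branch. It satisfies (1) by construction. It is truthful under $D$ for every partition by Lemma 5(4), because a buyer's report affects neither her prices nor her stocks.

**Theorem 10** *The trusting branch has $\mathbb E\,\mathrm{Rev}(\sigma)\ge\big(\mathbb E\,\mathrm{OPT}(\sigma)-O(\Delta)\big)/96$ when $\sigma\sim D$.*

**Proof:** Fix the partition. Let $S_i$ be the spending of buyer $i$, and let $b_u$ be the total worth sold at $u$. Every buyer's stock at $u$ is at least $m_u-b_u$. By Lemma 5(3),

$$\mathbb E\min\Big(\frac{B_i}4,\sum_{u\preceq\sigma:\ r_{iu}\ge4}(m_u-b_u)\Big)\le\mathbb ES_i.$$

Also $b[\sigma]=\sum_iS_i$, and $\mathbb ES_i\le\mathbb Ep_i$ by Lemma 5(1). Apply Lemma 4 with $z=\sigma$, and average over both $\sigma$ and the partition:

$$\mathbb E\,\mathrm{OPT}\le\tfrac12\mathbb E\,\mathrm{OPT}+O(\Delta)+48\,\mathbb E\,\mathrm{Rev}.\qquad\square$$

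Each branch is run with probability $1/2$, and payments are nonnegative. Lemma 8 and Theorems 9 and 10 therefore prove Theorem 2. We have not tried to optimize the constants.

## 6 Extensions of the Model

Divisibility and deposits can both be dropped, provided the bound $p_i\le V_i$ is only required in expectation over the coins, still for every sequence. Assume, as in [5], that paying more than the true budget gives utility $-\infty$.

Give each query to a single advertiser, with probability equal to her share. Following Bhattacharya et al. [3], charge the whole reported budget $B_i$ with probability $p_i/B_i$ and nothing otherwise, where $p_i$ is the payment in the divisible mechanism. Expected values and payments are unchanged on every sequence.

An advertiser who overstates her budget and incurs a positive total fee now gets expected utility $-\infty$. If her total fee is zero, she receives nothing under $D$. Hence the guarantees of Theorem 2 hold for indivisible queries without deposits, with truthfulness in expectation over the additional coins. The proof of Theorem 3 uses only expected allocations and payments, and equal public budgets, so it applies to this model too.

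## 7 Conclusion

A shared forecast makes revenue-competitive truthful allocation possible in large markets with many keywords, and it helps even when it turns out to be wrong. Truthfulness for every sequence costs a factor of $\Omega(K)$. Truthfulness under a forecast costs a constant factor when the forecast is right. In the worst case it costs a factor between $\Omega(\sqrt{\log N/\log\log N})$ and $O(\sqrt{\log N})$.

Besides closing this gap, two questions remain. Our linear programs have a variable for each prefix of the forecast, so we do not obtain an efficient mechanism for succinctly described forecasts. We also do not know what can be guaranteed when each advertiser holds a private forecast of her own.

## A Proof of Lemma 4

**Proof:** Run the greedy algorithm, with $f=1$, separately on $\mathcal S$ and on $\mathcal M$. Integrating over all of $\sigma$, define

$$d=\int\max(g_{\mathcal S},g_{\mathcal M})\,\mathbf 1[g_{\mathcal S}\ne g_{\mathcal M}]\,dt,\qquad X=6d.$$

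Let $y_{iu}$ be the worth of the part of piece $u$ during which $g_{\mathcal S}=g_{\mathcal M}$ and the run on $\mathcal M$ serves $i$. Then $\sum_iy_{iu}\le m_u$ and $\sum_uy_{iu}\le B_i/4$. Also, $y_{iu}>0$ implies $r_{iu}\ge4$. Applying (2) to both runs on the prefix $z$ gives

$$\mathrm{OPT}(z)\le3\int_z(g_{\mathcal S}+g_{\mathcal M})\le24\sum_i\sum_{u\in z}y_{iu}+6d.$$

For $m_u>0$, split $y_{iu}$ into $y_{iu}b_u/m_u$ and $y_{iu}(1-b_u/m_u)$. The first parts sum over $i$ to at most $b_u$. The second part is at most both $y_{iu}$ and $m_u-b_u$. This proves the inequality of the lemma.

It remains to bound $\mathbb Ed$, where expectations are now over the partition. Let $L=1+\lfloor\log N\rfloor$. For a keyword $j$ and $0\le l<L$, let $I_{jl}(A)$ be the set of instants at which keyword $j$ is arriving and $g_A\ge2^l$. Put $f_{jl}(A)=2^l|I_{jl}(A)|$.

Exhausted advertisers never return, so $I_{jl}(A)$ is an initial segment of the instants of keyword $j$. In particular, $I_{jl}(\mathcal S)$ and $I_{jl}(\mathcal M)$ are nested. An instant of keyword $j$ at which the two rates differ, with maximum $2^l$, lies in exactly one of these sets. Hence

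$$d\le\sum_{j,l}|f_{jl}(\mathcal S)-f_{jl}(\mathcal M)|. \tag{8}$$

Now compare the runs on $A$ and on $A-i$. At every time, each advertiser other than $i$ has been charged at least as much in the run on $A-i$. This follows by induction over the finitely many intervals on which both runs are constant. Indeed, the advertisers still active in the run on $A-i$ are also active in the run on $A$. So an advertiser other than $i$ who is served in the run on $A$ is either served or already exhausted in the run on $A-i$.

Consequently $g_{A-i}\le g_A$ and $\int(g_A-g_{A-i})\le c_i(A)$, where $c_i(A)\le\bar B$ is the charge to $i$ in the run on $A$. The differences $f_{jl}(A)-f_{jl}(A-i)$ are therefore nonnegative. Summing a geometric series at each instant shows that they total at most $2c_i(A)$.

For a uniformly random subset $\mathcal S$ and any real function $f$, the Efron–Stein inequality [10] states that

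$$\operatorname{Var}f(\mathcal S)\le\tfrac12\,\mathbb E\sum_{i\in\mathcal S}\big(f(\mathcal S)-f(\mathcal S-i)\big)^2.$$

The greedy charges sum to at most $\mathrm{OPT}(\sigma)$, so

$$\sum_{j,l}\operatorname{Var}f_{jl}(\mathcal S)\le2\,\mathbb E\sum_{i\in\mathcal S}c_i(\mathcal S)^2\le2\bar B\,\mathrm{OPT}(\sigma).$$

The sets $\mathcal S$ and $\mathcal M$ have the same distribution. Each term of (8) thus has expectation at most twice the standard deviation of $f_{jl}(\mathcal S)$. By Cauchy–Schwarz,

$$\mathbb EX\le12\sqrt{2KL\bar B\,\mathrm{OPT}(\sigma)}\le\tfrac12\mathrm{OPT}(\sigma)+144\,KL\bar B.\qquad\square$$

## B Proof of Proposition 1

**Proof:** Let $\sigma$ consist of $K$ consecutive blocks, where block $j$ has $m\bar B$ queries for keyword $j$. All budgets equal $\bar B$. Fix one advertiser and the reports of the others.

Let $x_j(v)$ be her expected allocation from block $j$ when she reports $v$. Let $U_k(v)$ be her expected truthful utility if the sequence stops after block $k$, with $U_0=0$. By (1), $U_k(0)=0$.

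By truthfulness, $U_k$ is convex with subgradient $(x_1(v),\dots,x_k(v),0,\dots,0)$. The same functions $x_j$ appear for every $k$, because the mechanism is online. Integrating along segments on which $v_k$ is constant shows that $U_k-U_{k-1}$ depends only on $v_k$. Thus $U_K(v)=\sum_jf_j(v_j)$, with $f_j(0)=0$.

Let $p(v)=v\cdot x(v)-U_K(v)$ be her expected payment on $\sigma$, and let $\mathbf 2=(2,\dots,2)$. The subgradient inequalities give $x_j(\mathbf e_j)\le f_j(2)-f_j(1)\le x_j(\mathbf 2)$. Therefore

$$\sum_jp(\mathbf e_j)\le\sum_j\big(f_j(2)-2f_j(1)\big)\le p(\mathbf 2)\le\bar B.$$

Now give each of the $Km$ advertisers the value vector $\mathbf e_j$ for an independent uniform $j$. Each pays at most $\bar B/K$ in expectation, so $\mathbb E\,\mathrm{Rev}(\sigma)\le m\bar B$.

The number $M_j$ of advertisers who want keyword $j$ has mean $m$ and variance at most $m$. Hence

$$\mathbb E\,\mathrm{OPT}(\sigma)=\bar B\sum_j\mathbb E\min(M_j,m)\ge K\bar B\,(m-\sqrt m)\ge Km\bar B/2.\qquad\square$$
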